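\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\statespace}{\mathcal{X}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\work}{\mathcal{W}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\capa}{\mathrm{Cap}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}

\title{Annealing paths that are optimal up to a constant factor\\ for parallel tempering with Metropolis--Hastings exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

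\begin{document}
\maketitle

\begin{abstract}
Parallel tempering (PT) carries samples from a tractable reference to a target along a path of distributions. The usual objective for choosing that path assumes that local exploration is efficient. We show that it can prefer a path that is exponentially slower than another path in the same family. We then treat the problem without that assumption, for positive Metropolis--Hastings kernels whose proposals come from a finite list.

For any class of distributions closed under mixtures, we determine the best stationary round trip rate per unit of work, up to universal constants. The optimum is over all paths in the class, all schedules, all numbers of chains, and all reversible or nonreversible swap rules. It is the value of a concave program, and three chains suffice.

This optimum can be matched by simulation when the class is covered, to accuracy $\epsilon$, by $M$ known functions, and these functions and the target have normalizing constants in $[e^{-B},e^B]$. Suppose some PT scheme in the class outputs one sample that is fresh from the reference per $T$ units of work. Given $T$, but not the scheme, our algorithm tunes for expected work $T\cdot\mathrm{poly}(M,B,\log T,1/\epsilon)$. With probability $1-\epsilon$ it then produces independent draws at expected work $(2+O(\epsilon))T$ each. Their total variation error is at most $\epsilon$ plus the fraction of the scheme's outputs that are not fresh. No mixing assumption is needed.
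\end{abstract}

\section{Introduction}

A Markov chain built from local moves can take exponentially long to travel between the modes of a distribution. Parallel tempering (PT) \citep{geyer1991} is a standard remedy. It links the \emph{target} $\pi_1$ to a \emph{reference} $\pi_0$, which can be sampled exactly, by a path of densities $\pi_t$. It runs one chain at each of several points on the path and lets the chains exchange states. Its efficiency is commonly measured by the rate of \emph{round trips} between the two ends.

\citet{syed2021} made the path an object of optimization. They proved that for two distant Gaussians a curved path improves exponentially on the linear path $\pi_t\propto\pi_0^{1-t}\pi_1^t$. They also proposed tuning a spline in the family $\pi_0^{\eta_0}\pi_1^{\eta_1}$ by stochastic gradient descent on a surrogate objective.

Two questions remain. The first is which path is best for the algorithm that is actually run. The theory of \citet{syed2021} assumes \emph{efficient local exploration} (ELE), meaning that one local move decorrelates the log-density. Whether this is even approximately true depends on the path, so optimization may select a path on which it fails. The second question is whether the best path can be found. The objective need not be convex in the path parameters, and it is defined through distributions that we cannot yet sample.

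In this work we answer both questions up to constant factors, for exploration by positive Metropolis--Hastings kernels with proposals from a finite list. We measure \emph{work} by the number of proposals and reference draws.

For the first question, fix a class of distributions closed under mixtures. Theorem~\ref{thm:capacity} shows that the best stationary round trip rate per unit of work lies between $\capa^\star/60$ and $2\capa^\star$. Here $\capa^\star$ is the supremum of a concave electrical capacity. The upper bound covers any number of chains and any rule for permuting their states. The lower bound needs only three chains. A dual formula shows that when all paths are slow, a single test function proves it.

For the second question, suppose the class is covered by a finite dictionary of functions with bounded log-normalizing constants. Theorem~\ref{thm:learn} gives an algorithm that takes a work budget and matches, within a factor close to two, every PT scheme that meets this budget. Its tuning cost is the budget times a polynomial. Its output is a sampler built from independent excursions, rather than a PT chain. As a consequence, if PT on \emph{some} path in the class mixes in polynomial time with inverse-polynomial swap rates, and the dictionary has polynomial size, then the target can be sampled in polynomial time without knowing that path (Corollary~\ref{cor:mixing}). Under boundedness conditions, such dictionaries exist for the spline family and for all paths whose log-densities are Lipschitz functions of $\log\pi_0$ and $\log\pi_1$.

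\medskip\noindent\textbf{Literature review}\hspace{.1cm}
The round trip theory of nonreversible PT \citep{syed2019,syed2021} and its uniform ergodicity \citep{surjanovic2024} rest on ELE. \citet{chehab2023} compare paths for normalizing constant estimation, assuming exact samples from each intermediate distribution. Results for actual local dynamics mostly bound the spectral gap on a given path \citep{woodard2009,lee2023,son2026}. \citet{rudzis2026} also optimizes the temperatures within such a bound. \citet{bhatnagar2016} show that a change of path can turn exponential mixing into polynomial mixing in mean-field models, and \citet{chen2026} show that the linear path can have exponential Wasserstein length. To our knowledge, none of these results identifies the optimum over a general class of paths or gives an algorithm that competes with it.

In physics, \citet{trebst2004} and \citet{katzgraber2006} tune ensembles and schedules from measured round trips, using a one-dimensional diffusion model. \citet{nadler2007} discuss the limits of that model when basins at equal energy are disconnected. The method of \citet{wang2001} learns weights that flatten a histogram, and its asymptotic convergence is proved by \citet{fort2015}. \citet{jerrum2004} learn ideal weights in polynomial time, along an annealing schedule that is known in advance to be good.

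Several of our ideas have precedents. The closest to Theorem~\ref{thm:capacity} are the spectral gap comparisons of \citet{zheng2003} and \citet{madras1999}. These pass from reversible PT to simulated tempering, and from simulated tempering to a Metropolis chain on a mixture. Our upper bound is in the spirit of the nonreversible Dirichlet principle of \citet{gaudilliere2014}. Convex allocation of conductances in a known network is studied by \citet{ghosh2008}, and regeneration at the reference is used by \citet{biron2023}. Our algorithm borrows optimistic estimation from reinforcement learning \citep{brafman2002} and randomized smoothing from bandit optimization \citep{flaxman2005}.

\section{Background}\label{sec:background}

All densities are taken with respect to a $\sigma$-finite measure $\dee x$ on a state space $\statespace$. For a nonnegative integrable function $\mu$, write $\mu[f]=\int f\mu\,\dee x$ and $|\mu|=\mu[1]$. The reference $\pi_0\propto e^{W_0}$ and the target $\pi_1\propto e^{W_1}$ are positive probability densities. Given a path $\pi_t\propto e^{W_t}$ and a schedule $0=t_0\le\dots\le t_N=1$, PT evolves a vector $\bX=(X^0,\dots,X^N)$ with invariant law $\Pi=\pi_{t_0}\otimes\dots\otimes\pi_{t_N}$. A \emph{scan} consists of local exploration followed by communication.

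\paragraph{Local exploration}
The state $X^0$ is replaced by an independent draw from $\pi_0$. For $n\ge1$, the states $X^n$ are updated independently by $\pi_{t_n}$-reversible kernels $K_n$.

\paragraph{Communication}
The states are permuted. In nonreversible PT (NRPT) \citep{okabe2001,syed2019}, scan $m$ considers each $n<N$ with the parity of $m$, and exchanges $X^n$ and $X^{n+1}$ with probability
\begin{equation}\label{eq:swap}
\alpha_n=1\wedge\frac{\pi_{t_n}(X^{n+1})\,\pi_{t_{n+1}}(X^n)}{\pi_{t_n}(X^n)\,\pi_{t_{n+1}}(X^{n+1})}.
\end{equation}
A state followed through these permutations is called a \emph{replica}.

\paragraph{Round trips}
We use a small refinement of the round trip rate. Fix $\theta>0$. At the end of each scan, \emph{record} $X^N$ an independent $\mathrm{Poisson}(\theta)$ number of times. A replica becomes \emph{fresh} when it is redrawn from the reference, and \emph{stale} when it is recorded. A record is fresh if its replica was fresh just before it was made. Start from $\bX\sim\Pi$ with all replicas stale, and set
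\[
\tau(\theta)=\limsup_{m\to\infty}\frac1m\,\E[\text{number of fresh records in $m$ scans}].
\]
Thus $\tau(\theta)/\theta$ is the fraction of fresh records in the thinned output.

We also allow $\theta=\infty$, meaning that every scan is recorded. Then $\tau=\tau(\infty)$ is the rate of passages from the reference to the target. This is the round trip rate, because the numbers of passages and of completed round trips differ by at most $N+1$.

Under ELE and regularity conditions, \citet{syed2021} show that $\tau\to(2+2\Lambda)^{-1}$ as the schedule is refined. The \emph{global communication barrier} is
\begin{equation}\label{eq:barrier}
\Lambda=\frac12\int_0^1\E\left|\frac{\dee W_t}{\dee t}(X_t)-\frac{\dee W_t}{\dee t}(X_t')\right|\dee t,\qquad X_t,X_t'\overset{\text{i.i.d.}}{\sim}\pi_t .
\end{equation}
Their \emph{spline paths} have $W_t=\eta_0(t)W_0+\eta_1(t)W_1$, where $\eta$ is piecewise linear from $(1,0)$ to $(0,1)$.

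\section{Annealing paths without efficient local exploration}\label{sec:main}

We first show that minimizing $\Lambda$ can lose an exponential factor, even among spline paths.

\begin{proposition}\label{prop:bad}
Let $\statespace=\{-\ell,\dots,\ell\}$, $W_0(x)=\max(-x,0)$ and $W_1(x)=\max(x,0)$. Let each $K_n$ be one Metropolis step that proposes $x\pm1$ with probability $1/4$ each and otherwise stays put. Consider NRPT on spline paths with knots in $[0,1]^2$.
\begin{enumerate}
\item The barrier $\Lambda$ of the linear path is bounded uniformly in $\ell$.
\item For each $L$ there is $b>0$ such that, for all large $\ell$, every spline path with $\Lambda\le L$ has $\tau\le(N+1)e^{-b\ell}$ on every schedule.
\item The spline with knots $(1,0),(0,0),(0,1)$, with one chain at each knot, has $\tau=\Omega(\ell^{-2})$.
\end{enumerate}
\end{proposition}

On the linear path, mass passes from one end of $\statespace$ to the other while the middle stays nearly empty. This costs little in \eqref{eq:barrier}, but a replica must cross the middle by local moves. The objective therefore has to involve the exploration kernels.

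\subsection{Assumptions}\label{sec:assumptions}

Fix a convex cone $\cone$ of nonnegative integrable functions that contains $\pi_0$ and $\pi_1$. Given a family of paths, one may take the nonnegative combinations of all densities on those paths.

Fix also proposal kernels $Q_1,\dots,Q_J$, for example random walks with different step sizes. Write $\dee x\,Q_i(x,\dee y)=q_i(x,y)\,\xi_i(\dee x,\dee y)$, where $\xi_i$ is a symmetric measure. The Metropolis--Hastings kernel with proposal $Q_i$ and unnormalized target $\mu$ has Dirichlet form
\begin{equation}\label{eq:dirichlet}
\Dir_i(\mu,h)=\frac12\int(h(x)-h(y))^2\min\{\mu(x)q_i(x,y),\,\mu(y)q_i(y,x)\}\,\xi_i(\dee x,\dee y).
\end{equation}
As a function of $\mu$, this is nondecreasing, homogeneous of degree one and concave. It is therefore superadditive.

\begin{definition}\label{def:scheme}
A \emph{PT scheme on $\cone$} consists of the following.
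\begin{enumerate}
\item Densities $\pi_{t_0},\dots,\pi_{t_N}\in\cone$, running from $\pi_0$ to $\pi_1$.
\item For each $n\ge1$, an integer $r_n\ge0$ and functions $\mu_{n,1},\dots,\mu_{n,J}\in\cone$ whose sum is at most $\pi_{t_n}$. The kernel $K_n$ repeats the following step $r_n$ times. At $x$, with probability $\mu_{n,i}(x)/\pi_{t_n}(x)$, make a Metropolis--Hastings move with proposal $Q_i$ and target $\mu_{n,i}$; with the remaining probability, stay put. We require $K_n$ to be positive semidefinite on $L^2(\pi_{t_n})$.
\item For each scan, a communication move that applies a random permutation to the states and preserves $\Pi$. The law of the permutation may depend on the scan number and the current states.
\end{enumerate}
The \emph{work per scan} is $\work=1+\sum_{n\ge1}r_n\sum_i|\mu_{n,i}|$.
\end{definition}

In the usual case chain $n$ uses a single proposal $Q_i$, with $\mu_{n,i}=\pi_{t_n}$ and $r_n=1$. Then $\work=N+1$. In general, $\work$ is the expected number of proposals and reference draws in a stationary scan. Communication is free of charge.

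Positivity holds if the step stays put with probability at least $1/2$, or if $r_n$ is even. It also holds for random walk Metropolis with Gaussian increments \citep{baxendale2005}.

\subsection{Capacity analysis}

Our bound depends on a scheme only through where it spends its work.

\begin{definition}\label{def:design}
A \emph{design} is a tuple $\nu=(\nu_0,\nu_1,\dots,\nu_J)$, where $\nu_0$ is a nonnegative multiple of $\pi_0$ and $\nu_1,\dots,\nu_J\in\cone$. Its mass is $|\nu|=\sum_{i=0}^J|\nu_i|$. For $\lambda>0$, define
\begin{align*}
D_\nu(f)&=\nu_0[f^2]+\sum_{i=1}^J\Dir_i(\nu_i,f),\\
\capa(\nu,\lambda)&=\inf_{h:\statespace\to[0,1]}\left\{D_\nu(1-h)+\lambda\,\pi_1[h^2]\right\}.
\end{align*}
The design of a PT scheme has $\nu_0=\pi_0$ and $\nu_i=\sum_{n\ge1}r_n\mu_{n,i}$. Its mass is $\work$.
\end{definition}

The capacity $\capa(\nu,\lambda)$ is the effective conductance between two terminals, attached to $\statespace$ through $\nu_0$ and $\lambda\pi_1$. It is an infimum of functions of $(\nu,\lambda)$ that are nondecreasing, homogeneous of degree one and concave, so it has these three properties too. The order of the chains and the swap rule do not appear in it.

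\begin{lemma}\label{lem:upper}
Every PT scheme with design $\nu$ satisfies, for all $\theta\in(0,\infty]$,
\[
\tau(\theta)\le\capa(2\nu,\ \theta\wedge2).
\]
\end{lemma}

In the other direction, NRPT with one intermediate distribution achieves a fixed fraction of a capacity.

\begin{lemma}\label{lem:lower}
Run NRPT on three densities $(\pi_0,\mu,\pi_1)$ with positive semidefinite kernels $K_1,K_2$. If $\mu\ge a\pi_0$ and $\mu\ge b\pi_1$ for constants $a,b\ge0$, then
\[
12\,\tau\ge\inf_{h:\statespace\to[0,1]}\left\{a\,\pi_0[(1-h)^2]+\langle h,(I-K_1)h\rangle_\mu+b\,\pi_1[h^2]\right\}.
\]
\end{lemma}

Together these determine the optimum.

\begin{theorem}\label{thm:capacity}
Let $\capa^\star=\sup_{|\nu|\le1}\capa(\nu,1)$. Then
\begin{equation}\label{eq:main}
\frac{\capa^\star}{60}\ \le\ \sup_{\text{PT schemes on }\cone}\ \frac{\tau}{\work}\ \le\ 2\,\capa^\star .
\end{equation}
The lower bound still holds if the supremum is restricted to NRPT with three chains. Moreover,
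\begin{equation}\label{eq:dual}
\capa^\star=\min_{h:\statespace\to[0,1]}\Bigl\{\pi_1[h^2]+\max\Bigl(\pi_0[(1-h)^2],\ \sup_{i,\ \mu\in\cone,\ |\mu|=1}\Dir_i(\mu,h)\Bigr)\Bigr\}.
\end{equation}
\end{theorem}

The constants do not depend on the state space, the densities, the proposals or the class. Every PT scheme can thus be replaced, at a constant loss in round trips per unit of work, by three chains whose middle density is a mixture of its densities. By \eqref{eq:dual}, all paths in $\cone$ are slow exactly when some function separates $\pi_0$ from $\pi_1$ and is nearly conserved by local moves under every density in $\cone$.

\subsection{Global path optimization}\label{sec:learn}

Concavity alone does not give an algorithm. The constraint on $|\nu|$ involves unknown normalizing constants. These may be dominated by modes that no simulation of reasonable length will visit, so we cannot assume that they can be estimated.

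We represent the class by finitely many functions that can be evaluated pointwise.

\begin{definition}\label{def:dictionary}
A finite set of nonnegative integrable functions \emph{$\epsilon$-covers} $\cone$ if each $\mu\in\cone$ is bounded above by a nonnegative combination of them with mass at most $(1+\epsilon)|\mu|$. The associated \emph{dictionary} $f_1,\dots,f_M$ lists each function once for every proposal. We write $Q_{i(j)}$ for the proposal attached to $f_j$.
\end{definition}

We assume that the algorithm can sample from $\pi_0$ and the $Q_i$, and can compute the ratios $q_i(y,x)/q_i(x,y)$. It can evaluate $\pi_0$, the $f_j$, and an unnormalized target $f_*=Z\pi_1$.\footnote{If the normalizing constant of $\pi_0$ is unknown, absorb it into $\dee x$. All other constants are then measured relative to it.} It knows a number $B\ge1$ such that $Z$ and all nonzero $Z_j=|f_j|$ lie in $[e^{-B},e^B]$.

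Weights $w\in\R_+^{M+1}$ define a design $\nu^w$, over the cone generated by the dictionary, by
\[
\nu^w_0=w_0\pi_0,\qquad \nu^w_i=\sum_{j:\,i(j)=i}w_jf_j .
\]
Write $\nu^w_+=\sum_{j\ge1}w_jf_j$.

\paragraph{Excursions}
Algorithm~\ref{alg:excursion} follows one replica from the reference. The replica either returns, is delivered as a sample, or is abandoned. The parameter $z>0$ stands in for $\lambda/Z$. The parameter $\kappa>0$ limits the expected number of moves to $1/\kappa$.

\begin{algorithm}[t]
\caption{Excursion}\label{alg:excursion}
\begin{algorithmic}
\REQUIRE weights $w$ with $w_0>0$, delivery weight $z$, abandonment rate $\kappa$
\STATE $x\sim\pi_0$
\LOOP
\STATE choose one of the following actions, with probability proportional to its weight:
\STATE \quad weight $w_0\pi_0(x)$: stop with outcome \emph{returned}
\STATE \quad weight $zf_*(x)$: stop with outcome \emph{delivered at $x$}
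\STATE \quad weight $\kappa\nu^w_+(x)$: stop with outcome \emph{abandoned}
\STATE \quad weight $w_jf_j(x)$, $1\le j\le M$: update $x$ by Metropolis--Hastings with proposal $Q_{i(j)}$ and target $\nu^w_{i(j)}$, and charge the move to $j$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A \emph{batch} consists of a $\mathrm{Poisson}(w_0)$ number of independent excursions. The next lemma says that a batch estimates a capacity without using any normalizing constant.

\begin{lemma}\label{lem:excursion}
Let $g(x)$ be the probability that an excursion currently at $x$ returns. In one batch:
\begin{enumerate}
\item deliveries have intensity $zf_*g\,\dee x$;
\item the expected number of moves charged to $j$ is $V_j=w_jf_j[g]\le w_jZ_j$;
\item the expected number of abandonments is $\kappa\sum_jV_j$;
\item the number of excursions that do not return is Poisson with mean
\[
G(w,z)=\min_{h:\statespace\to[0,1]}\left\{D_{\nu^w}(1-h)+(zf_*+\kappa\nu^w_+)[h^2]\right\}.
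\]
\end{enumerate}
In particular, $G(\cdot,z)$ is concave and nondecreasing, and $G(w,z)\ge\capa(\nu^w,zZ)$.
\end{lemma}

\paragraph{Tuning the weights}
Algorithm~\ref{alg:tune} keeps a \emph{price} $c_j$ that underestimates $Z_j$. It maximizes $G$ over the weights that are affordable at these prices, which include all the weights that are truly affordable. It then runs the maximizer. If the work stays within budget, the weights are good, however inaccurate the prices may be. If it does not, the run identifies a price that can be raised while remaining an underestimate. Each price can be raised only $O(B/\epsilon)$ times.

Let $\Delta$ be the probability simplex in $\R^{M+1}$. For a budget $S$ and the current prices, put $w_j(a)=Sa_j/c_j$ and $F(a)=\min\{1,G(w(a),z)\}$. The three Monte Carlo steps of the algorithm are specified in Appendix~\ref{app:tune}.

\begin{algorithm}[t]
\caption{GlobalPathOpt}\label{alg:tune}
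\begin{algorithmic}
\REQUIRE budget $S\ge1$, accuracy $\epsilon\in(0,1/2]$, bound $B$
\STATE $\delta\gets\epsilon/20$,\quad $\kappa\gets\delta/S$,\quad $z\gets Se^B$,\quad $c_0\gets1$,\quad $c_j\gets e^{-B}$ for $j\ge1$
\FOR{at most $R_{\max}=2+\lceil(2MB+2B+\log(2S))/\log(1+\delta)\rceil$ rounds}
\STATE \textbf{Maximize:} find $a\in\Delta+\frac{\delta}{M+1}\mathbf{1}$ with $F(a)\ge\max_\Delta F-\delta$
\STATE \textbf{Evaluate:} estimate $F(a)$ within $\delta$, and exit the loop if the estimate is below $1-2\delta$
\STATE \textbf{Audit:} find $j\ge1$ with $V_j>(1+\delta)Sa_j$, or certify that $V_j\le(1+3\delta)Sa_j$ for all $j\ge1$
\IF{an index $j$ was found}
\STATE $c_j\gets(1+\delta)c_j$
\ELSE
\STATE store $(w(a),z)$, then set $z\gets z/(1+\delta)$
\ENDIF
\ENDFOR
\STATE \textbf{Return:} the last stored pair $(w,z)$, if there is one
\end{algorithmic}
\end{algorithm}

The \emph{tuned sampler} runs excursions with the returned parameters and outputs the delivered states. Given the result of tuning, these states are i.i.d. We call their law $\hat\pi$.

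\begin{lemma}\label{lem:tune}
Algorithm~\ref{alg:tune} uses expected work and arithmetic $S\cdot\mathrm{poly}(M,B,\log S,1/\epsilon)$, for a universal polynomial. Suppose some weights $w^*$ and some $\lambda\le S$ satisfy $|\nu^{w^*}|\le S$ and $\capa(\nu^{w^*},\lambda)\ge1$. Then, with probability at least $1-\epsilon$, the tuned sampler uses expected work at most $(1+\epsilon)S$ per draw, and
\begin{equation}\label{eq:guarantee}
\hat\pi\le(1+\epsilon)\lambda\,\pi_1,\qquad \frac1{1+\epsilon}\le zZ\le(1+\epsilon)\lambda .
\end{equation}
\end{lemma}

By Lemma~\ref{lem:upper}, any efficient PT scheme supplies such weights $w^*$.

\begin{theorem}\label{thm:learn}
Let $\epsilon\in(0,1/2]$, and let the dictionary $\epsilon$-cover $\cone$. Suppose that some PT scheme on $\cone$ and some $\theta\in(0,\infty]$ satisfy $\work/\tau(\theta)\le T$. Run Algorithm~\ref{alg:tune} with $S=2(1+\epsilon)T$. The expected tuning work is $T\cdot\mathrm{poly}(M,B,\log T,1/\epsilon)$. With probability at least $1-\epsilon$:
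\begin{enumerate}
\item the tuned sampler produces independent draws at expected work at most $2(1+\epsilon)^2T$ each;
\item the bounds \eqref{eq:guarantee} hold with $\lambda=(\theta\wedge2)/\tau(\theta)$;
\item if $\theta<\infty$, then $\|\hat\pi-\pi_1\|_{\mathrm{TV}}\le\epsilon+1-\tau(\theta)/\theta$.
\end{enumerate}
\end{theorem}

The algorithm is not told the path, the schedule, the swap rule or $\theta$. The hypothesis concerns the scheme only at stationarity, so the scheme itself may need exponentially long to get there.

For $\theta=\infty$, the number $T$ bounds the work per round trip, and the conclusion is $\hat\pi\le2(1+\epsilon)\pi_1/\tau$. A round trip rate alone does not control total variation error, because all the trips might reach a small part of the target. When most records are fresh, $\hat\pi$ is close to $\pi_1$ and $1/z$ is close to $Z$.

The same algorithm competes with paths that are good in other senses. For a sequential Monte Carlo (SMC) sampler on $\cone$, take densities and kernels as in the first two parts of Definition~\ref{def:scheme}, with multinomial resampling at every step. Its work per particle is at most $\work$. Set $u_{N-1}=\pi_1/\pi_{t_{N-1}}$ and $u_{n-1}=(\pi_{t_n}/\pi_{t_{n-1}})K_nu_n$. The standard asymptotic relative variance of its estimate of $Z$ \citep[Ch.~9]{delmoral2004} is
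\[
V=\sum_{n=0}^{N-1}\Var_{\pi_{t_n}}(u_n).
\]

\begin{corollary}\label{cor:mixing}
Let $\epsilon\in(0,1/2]$, and let the dictionary $\epsilon$-cover $\cone$. Assume one of the following.
\begin{enumerate}
\item Some PT scheme on $\cone$ is within total variation distance $1/16$ of $\Pi$ after $m$ scans from every initial state, and $\E_\Pi[\alpha_n]\ge\alpha>0$ for all $n$. In this case put $R=18Nm^2/\alpha$.
\item Some SMC sampler on $\cone$ has $V<\infty$. In this case put $R=1+2V$.
\end{enumerate}
Run Algorithm~\ref{alg:tune} with any $S\ge2\work R/\epsilon$. Then, with probability at least $1-\epsilon$, we have $\|\hat\pi-\pi_1\|_{\mathrm{TV}}\le2\epsilon$ and $|\log(zZ)|\le3\epsilon$.
\end{corollary}

\paragraph{Exact invariance}
The tuned sampler also gives a kernel that preserves $\pi_1$ exactly. From the current state $y$, run the loop of Algorithm~\ref{alg:excursion}. If it returns, replace $y$ by a new draw from $\hat\pi$; otherwise keep $y$. Since $\hat\pi\propto g\pi_1$, the flow $\pi_1(y)g(y)\hat\pi(x)$ is symmetric in $x$ and $y$, so this kernel is $\pi_1$-reversible.

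\section{Dictionaries for annealing path families}\label{sec:dictionaries}

We now give covers for the path families in common use. In each case $M$ is $J$ times the size of the cover, and $\epsilon\le1$.

\begin{proposition}\label{prop:cover}
\begin{enumerate}
\item Let $H$ be a statistic with finitely many values, and let $\cone$ consist of the functions $\varphi(H)\pi_0$ with $\varphi\ge0$. The functions $1_{\{H=v\}}\pi_0$ cover $\cone$ with $\epsilon=0$.
\item Let $W:\statespace\to\R^k$, and let $\Omega$ be a finite union of closed cubes from a grid of side $s$. Suppose that for $\eta\in\Omega$ the density $\pi_\eta\propto e^{\eta^TW}$ exists and $\mathrm{Cov}_{\pi_\eta}(W)\preceq\sigma^2I$. If $k\sigma^2s^2\le4\epsilon$, then the functions $e^{\eta^TW}$ at the vertices of the cubes $\epsilon$-cover the cone generated by $\{\pi_\eta:\eta\in\Omega\}$.
\item Suppose $\pi_0=e^{W_0}$, $f_*=e^{W_1}$ and $|W_0|,|W_1|\le A$, where $A\ge1$. Let $\cone$ be generated by all functions $e^{\varphi(W_0,W_1)}$ for which $\varphi$ is $L$-Lipschitz in the supremum norm, where $L\ge1$. Then $\cone$ has an $\epsilon$-cover of size $\lceil4LA/\epsilon\rceil^2$, with $B=O(LA+\log(1/\epsilon))$.
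\end{enumerate}
\end{proposition}

\paragraph{Energy-based paths:}
Consider a spin system on $d$ sites with a fixed alphabet, a uniform reference and an integer energy of polynomial range. In part~1, $M$ and $B$ are then polynomial in $d$. The class contains every path that depends on the state through its energy, including multicanonical ensembles.

\paragraph{Spline paths:}
Part~2 with $W=(W_0,W_1)$ and $\Omega\subseteq[0,1]^2$ covers every spline in $\Omega$, with any number of knots, by $O(1+\sigma^2/\epsilon)$ functions. The log-densities may be unbounded.

\paragraph{Nonparametric paths:}
Part~3 with $L=2$ includes the splines in $[0,1]^2$, the mixture path, and the $q$-paths discussed by \citet{syed2021}. In parts~2 and~3, with $W=(W_0,W_1)$, each unit of work needs only one new evaluation of $(W_0,W_1)$.

\paragraph{Dependence on the dictionary size:}
Tuning work of order $M$ can be necessary. Let $\statespace$ be a binary tree of depth $k$, propose each neighbour with probability $1/6$, and use the indicators of the vertices as the dictionary. Let $\pi_0\propto1+4^k1_{\text{root}}$ and $f_*=1+4^k1_v$, where $v$ is a uniformly random leaf. For a large constant $C$, put weight $C$ on the reference and $Ck$ on each vertex of the branch to $v$. Adding resistances in series gives $\capa(\nu,2)\ge1$ for large $k$, with $|\nu|=O(k^2)$. Yet finding $v$ with constant probability takes $\Omega(2^k)=\Omega(M)$ evaluations of $f_*$.

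\section{Discussion}

For positive Metropolis--Hastings exploration and classes closed under mixtures, choosing a path reduces, up to constants, to a concave problem of allocating work. With a finite dictionary, its optimum can be matched by simulation, whether or not the intermediate distributions can be sampled.

The results have limits. The tuning polynomial has high degree, and we have not tested the algorithm numerically. The budget is an input, and the algorithm does not certify that a good path exists within it. We count work rather than latency. We make no claim for nonreversible local kernels, or for communication moves that transform the states they exchange. Extending the analysis to such moves, and finding a tuning rule of practical cost with the same guarantee, are natural next steps.

\appendix

\section{Proof of Proposition \ref{prop:bad}}

We use Lemmas~\ref{lem:upper} and~\ref{lem:lower}, which are proved independently below. Write $\pi_\eta\propto e^{\eta_0W_0+\eta_1W_1}$.

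\emph{Part 1.} On the linear path, $\dee W_t/\dee t=x$. By symmetry it suffices to consider $t\le1/2$. Comparing each $\pi_t(x)$ with $\pi_t(-\ell)\le1$ gives
\[
\tfrac12\E|X_t-X_t'|\le\E[X_t+\ell]\le\sum_{j\ge0}je^{-j/2}+2\ell\min(\ell,\,1+1/t)\,e^{-(1-2t)\ell}.
\]
The integral of the last term over $[0,1/4]$ is at most $\ell^2e^{-\ell/2}$, and its integral over $[1/4,1/2]$ is at most $5$.

\emph{Part 2.} Let $k=\lfloor2L\rfloor+1$ and $s_0=100^{-k}$. Put $Y=\ell-|X|$. Suppose $s=\max(\eta_0,\eta_1)\ge s_0$ and $\ell$ is large.

Each point has $\pi_\eta$-probability at most $(\sum_{j=0}^\ell e^{-sj})^{-1}\le2s$. Hence
\begin{equation}\label{eq:spread}
\Prob_\eta(Y\le r)\le4s(r+1).
\end{equation}
On a side of the origin whose exponent is at least $s/2$, the variable $Y$ is conditionally a truncated geometric, and it exceeds $4/s$ with probability at most $e^{-2}$. The origin, together with any side whose exponent is below $s/2$, has probability at most $(\ell+1)e^{-s\ell/2}$. Therefore $\Prob_\eta(Y\le4/s)\ge0.8$.

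If $\max(\eta_0',\eta_1')=s/100\ge s_0$, then \eqref{eq:spread} gives $\Prob_{\eta'}(Y\le4/s)\le0.2$. So $\|\pi_\eta-\pi_{\eta'}\|_{\mathrm{TV}}\ge1/2$.

The total variation speed of a path is $\frac12\E|\dot W_t(X_t)-\E\dot W_t(X_t)|$. By Jensen's inequality, its total variation length is at most $\Lambda$. A path on which $\max(\eta_0,\eta_1)$ reaches $s_0$ passes in order through the values $1,100^{-1},\dots,100^{-k}$, and so has $\Lambda\ge k/2>L$.

Thus $\Lambda\le L$ implies $\pi_t(0)\le e^{-s_0\ell}$ for all $t$. Lemma~\ref{lem:upper} with $h=1_{\{x<0\}}$ now gives
\[
\tau\le2(\ell+1)e^{-\ell}+2Ne^{-s_0\ell}+2\ell e^{-\ell}.
\]
This is at most $(N+1)e^{-s_0\ell/2}$ for large $\ell$.

\emph{Part 3.} The middle density is uniform, so Lemma~\ref{lem:lower} applies with $a=b=1/(2\ell+1)$. The probabilities $\pi_0(-\ell)=\pi_1(\ell)$ are bounded below uniformly in $\ell$. Hence, for a constant $c>0$,
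\[
\tau\ge\frac c\ell\,\inf_h\Bigl\{(1-h(-\ell))^2+\sum_{x=-\ell}^{\ell-1}(h(x)-h(x+1))^2+h(\ell)^2\Bigr\}=\frac{c}{\ell(2\ell+2)} .
\]
\qed

\section{Proof of Lemma \ref{lem:upper}}

For $u\in[-1,1]$ and an integer $r\ge0$ we have $1-u^r\le r(1-u)$. The spectral theorem and the superadditivity of \eqref{eq:dirichlet} therefore give
\begin{equation}\label{eq:forms}
\sum_{n\ge1}\langle h,(I-K_n)h\rangle_{\pi_{t_n}}\le\sum_{n\ge1}r_n\sum_i\Dir_i(\mu_{n,i},h)\le\sum_i\Dir_i(\nu_i,h).
\end{equation}

Fix $h:\statespace\to[0,1]$. At any stage of a scan, $\bX$ has law $\Pi$. Let $g_n(\bX)$ be the conditional probability, given $\bX$, that the replica in chain $n$ is fresh. Write $h_n(\bX)=h(X^n)$, and define
\[
\psi(g,h)=\tfrac12g^2+g-2gh,\qquad \Psi=\sum_{n=0}^N\E_\Pi[\psi(g_n,h_n)].
\]
Then $|\Psi|\le2(N+1)$ at all times. We bound the change in $\Psi$ at each stage. Given the current states, the randomness used in a move is independent of which replicas are fresh.

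\emph{Marking the reference.} First declare the replica in chain $0$ fresh. This changes $g_0$ to $1$. With $v=1-g_0$,
\[
\psi(1,h_0)-\psi(g_0,h_0)=2v(1-h_0)-\tfrac12v^2\le2(1-h_0)^2 .
\]
So $\Psi$ increases by at most $2\pi_0[(1-h)^2]$.

\emph{Local exploration.} Update the coordinates one at a time, writing $K_0$ for the redraw from $\pi_0$. By reversibility, updating coordinate $k$ replaces each $g_n$ by $K_kg_n$, where $K_k$ acts on that coordinate. The $n$th term of $\Psi$ changes by
\[
-\tfrac12\langle g_n,(I-K_k^2)g_n\rangle_\Pi+2\langle h_n,(I-K_k)g_n\rangle_\Pi .
\]
If $n\ne k$, then $K_kh_n=h_n$, and the change is at most zero. If $n=k=0$, the change is zero because $g_0=1$. If $n=k\ge1$, positivity gives $I-K_k^2\succeq I-K_k\succeq0$. Completing the square bounds the change by $2\langle h,(I-K_k)h\rangle_{\pi_{t_k}}$. By \eqref{eq:forms}, the total increase is at most $2\sum_i\Dir_i(\nu_i,h)$.

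\emph{Communication.} The linear part $\sum_n\E[g_n(1-2h_n)]$ of $\Psi$ is the expected sum of $1-2h$ over the fresh replicas. A permutation does not change it. If chain $n$ receives the replica from chain $\sigma(n)$, its new conditional probability is $g_n'(\bX')=\E[g_{\sigma(n)}(\bX)\mid\bX']$. By Jensen's inequality,
\[
\sum_n\E[g_n'(\bX')^2]\le\E\sum_ng_{\sigma(n)}(\bX)^2=\sum_n\E[g_n(\bX)^2].
\]
So $\Psi$ does not increase.

\emph{Recording.} Let $p=1-e^{-\theta}$. The expected number of fresh records is $p\,\E[g_N]$, and $g_N$ becomes $(1-p)g_N$. Pointwise,
\[
\psi((1-p)g,h)-\psi(g,h)+pg=-\tfrac12p(2-p)g^2+2pgh\le\frac{2p}{2-p}\,h^2 .
\]
Also $2p/(2-p)=2\tanh(\theta/2)\le\theta\wedge2$.

Combining the four stages, in every scan the change in $\Psi$ plus the expected number of fresh records is at most
\[
2D_\nu(1-h)+(\theta\wedge2)\,\pi_1[h^2].
\]
Sum over $m$ scans, divide by $m$, and let $m\to\infty$. Since $\Psi$ is bounded, $\tau(\theta)$ is at most this quantity. Taking the infimum over $h$ completes the proof. \qed

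\section{Proof of Lemma \ref{lem:lower}}

Norms and inner products in this section are those of $L^2(\Pi)$. Let $\bK=K_0\otimes K_1\otimes K_2$, where $K_0$ is the redraw from $\pi_0$. The factors are positive contractions, so $0\preceq\bK\preceq I\otimes K_1\otimes I$.

Let $g(\bX)$ be the conditional probability that the middle replica is fresh. At the time of a swap, the replica in chain $0$ is fresh and the replica in chain $2$ is stale. After an attempted swap with chain $0$, the middle replica is therefore stale exactly when it was stale and the swap was rejected. After an attempted swap with chain $2$, it is fresh exactly when it was fresh and the swap was rejected. Over two scans, $g$ thus passes through the cycle
\[
g_2=1-(1-\alpha_0)(1-g_1),\qquad g_3=\bK g_2,\qquad g_4=(1-\alpha_1)g_3,\qquad g_1=\bK g_4 .
\]
These maps preserve order, and $g$ starts at $0$. The iterates therefore increase to a fixed point of the cycle, which we again denote by $g_1,\dots,g_4$.

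Put $v=1-g_1$. The expected number of fresh arrivals at the target per cycle is $2\tau=\E[\alpha_1g_3]$. Since $\bK$ preserves means, we also have $\E[\alpha_0v]=2\tau$. Define
\[
A_1=\E[\alpha_0v^2],\qquad A_2=\langle g_2,(I-\bK)g_2\rangle,\qquad A_3=\E[\alpha_1g_3^2].
\]
Then
\begin{align*}
\|g_2\|^2-\|g_1\|^2&=2\E[\alpha_0v]-\E[\alpha_0(2-\alpha_0)v^2]\le4\tau-A_1,\\
\|g_3\|^2-\|g_2\|^2&=-\langle g_2,(I-\bK^2)g_2\rangle\le-A_2,\\
\|g_4\|^2-\|g_3\|^2&=-\E[\alpha_1(2-\alpha_1)g_3^2]\le-A_3,
\end{align*}
and $\|g_1\|^2-\|g_4\|^2\le0$. Adding these gives $A_1+A_2+A_3\le4\tau$.

Now $0\le1-g_2\le v$, and $\|g_2-g_3\|^2=\langle g_2,(I-\bK)^2g_2\rangle\le A_2$. Consequently
\begin{equation}\label{eq:three}
\E[\alpha_0(1-g_2)^2]+\langle g_2,(I-K_1)g_2\rangle+\E[\alpha_1g_2^2]\le A_1+A_2+(2A_3+2A_2)\le12\tau .
\end{equation}

Let $r=a\pi_0/\mu\le1$. If $a>0$, then \eqref{eq:swap} reads $\alpha_0=1\wedge\bigl(r(X^1)/r(X^0)\bigr)\ge r(X^1)$. The bound $\alpha_0\ge r(X^1)$ is trivial if $a=0$. In the same way, $\alpha_1\ge b\pi_1(X^1)/\mu(X^1)$. Insert these bounds into \eqref{eq:three} and condition on $(X^0,X^2)$. The left side is then at least an average of the functional in the lemma, evaluated at $h=g_2(X^0,\cdot,X^2)$. \qed

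\section{Proof of Theorem \ref{thm:capacity}}

\emph{Upper bound.} Let $\nu$ be the design of a scheme. By Lemma~\ref{lem:upper}, homogeneity and $\work\ge1$,
\[
\tau\le2\,\capa(\nu,1)=2\work\,\capa(\nu/\work,\,1/\work)\le2\work\,\capa^\star .
\]

\emph{Lower bound.} By monotonicity it suffices to consider a design with $|\nu|=1$. Let
\[
\mu=\tfrac12\Bigl(\pi_1+\sum_{i=0}^J\nu_i\Bigr)\in\cone .
\]
The densities $\pi_0,\mu,\pi_1$ lie on a piecewise mixture path in $\cone$. Take $r_1=1$, $\mu_{1,i}=\nu_i/4$ and $r_2=0$. The middle kernel stays put with probability at least $1/2$, so it is positive. The work is $\work\le5/4$. Lemma~\ref{lem:lower} with $a=|\nu_0|/2$ and $b=1/2$ gives $12\tau\ge\capa(\nu,1)/4$. Hence $\tau/\work\ge\capa(\nu,1)/60$.

\emph{Dual formula.} The minimax theorem of \citet{fan1953} applies to a real function on the product of a convex set and a compact convex set. It requires the function to be concave in the first variable, and convex and lower semicontinuous in the second. We apply it to
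\[
(\nu,h)\mapsto D_\nu(1-h)+\pi_1[h^2],
\]
where $|\nu|\le1$ and $h$ ranges over the weak-$*$ compact set $\{0\le h\le1\}\subset L^\infty(\dee x)$.

Only lower semicontinuity needs checking. The measure against which $(h(x)-h(y))^2$ is integrated in \eqref{eq:dirichlet} has both marginals at most $\mu$. So $\Dir_i(\mu,\cdot)$ is convex and continuous on $L^2(\mu)$, and hence weakly lower semicontinuous. The inclusion of $L^\infty(\dee x)$ in $L^2(\mu)$ is continuous from the weak-$*$ topology to the weak topology. The two remaining terms are treated in the same way.

Finally, by homogeneity, $\sup_{|\nu|\le1}D_\nu(1-h)$ is the maximum that appears in \eqref{eq:dual}. \qed

\section{Proof of Lemma \ref{lem:excursion}}

Write $\nu=\nu^w$, and let $s=\nu_0+zf_*+(1+\kappa)\nu_+$ be the total weight of all actions. Let $P$ be the substochastic kernel of one move. It is the sum over $i$ of $\nu_i/s$ times a $\nu_i$-reversible kernel, so it is $s$-reversible. Its row sums are at most $1/(1+\kappa)$.

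With $r=\nu_0/s$, the return probability is $g=\sum_{t\ge0}P^tr$. By reversibility, the expected occupation measure of a batch is
\[
\sum_{t\ge0}\nu_0P^t=\sum_{t\ge0}(P^tr)\,s=gs .
\]
Multiplying by the probability of each action proves parts 1--3.

The functional that defines $G$ equals
\[
w_0-2\langle r,h\rangle_s+\langle h,(I-P)h\rangle_s .
\]
This is a convex quadratic on $L^2(s)$. Since $(I-P)g=r$, it is minimized at $h=g$, which takes values in $[0,1]$. The minimum is $w_0-\nu_0[g]$. This is $w_0$ times the probability that an excursion does not return, so part~4 follows by Poisson thinning.

For each $h$ the functional is concave and nondecreasing in $w$, and these properties pass to the infimum. Dropping the term in $\kappa$ gives $G(w,z)\ge\capa(\nu^w,zZ)$. \qed

\section{Proof of Lemma \ref{lem:tune}}\label{app:tune}

Put $\beta=\epsilon/(3R_{\max})$ and $u=\delta/(2(M+1))$. We first implement each Monte Carlo step so that it fails with probability at most $\beta$. Each implementation has expected work $S\cdot\mathrm{poly}(M,1/\delta,1/\beta)$, whatever the prices and $z$ are.

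\subsection{Evaluation}

Let $a\in(0,2]^{M+1}$ and $k\ge2$. Run $k$ batches, and let $Y$ count the excursions that do not return. Stop early if the count reaches $k$, and output $\hat F=\min(1,Y/k)$. Early stopping does not change $\hat F$, so we may take $Y\sim\mathrm{Poisson}(kG)$.

If $G\le2$, then $\E|\hat F-F(a)|\le\sqrt{2/k}$. If $G>2$, Chebyshev's inequality gives $\Prob(Y<k)\le G/(k(G-1)^2)\le2/k$. In both cases
\begin{equation}\label{eq:eval}
\E|\hat F-F(a)|\le\sqrt{2/k}.
\end{equation}
By Markov's inequality, the choice $k\ge2/(\delta\beta)^2$ implements the step Evaluate.

The expected number of reference draws is at most $kw_0\le2kS$. Given that an action is a move or an abandonment, it is an abandonment with probability $\kappa/(1+\kappa)$. The run stops by the $k$th abandonment, so the expected number of moves is at most $k/\kappa=kS/\delta$.

\subsection{Maximization}

The function $F$ is concave and nondecreasing, with values in $[0,1]$. In particular it is continuous on the open orthant. Let $U$ be uniform on $[1,2]^{M+1}$, and set $\bar F(a)=\E F(a+uU)$. Then $\bar F$ is concave, and
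\begin{equation}\label{eq:sandwich}
F(a)\le\bar F(a)\le F(a+2u\mathbf 1).
\end{equation}
Near $\Delta$, the function $\bar F$ is continuously differentiable, with
\[
\partial_j\bar F(a)=u^{-1}\,\E\bigl[F(a+uU^{j,2})-F(a+uU^{j,1})\bigr].
\]
Here $U^{j,b}$ is $U$ with coordinate $j$ set to $b$.

Estimate each partial derivative by drawing $U$ and replacing both values of $F$ by $\hat F$. The estimate $\hat\nabla$ has entries in $[-1/u,1/u]$. By \eqref{eq:eval}, each entry has bias at most $2\sqrt{2/k}/u$.

Run $n$ steps of projected gradient ascent on $\Delta$, with step size $u\sqrt{2/((M+1)n)}$. The set $\Delta$ has diameter $\sqrt2$, and $\|\hat\nabla\|_2\le\sqrt{M+1}/u$. The standard regret bound \citep{zinkevich2003} therefore gives, for every $a'\in\Delta$,
\[
\sum_{t=1}^n\langle\hat\nabla_t,a'-a_t\rangle\le\frac{\sqrt{2(M+1)n}}{u}.
\]
Let $\bar a$ be the average of the iterates. Using concavity and $\|a'-a_t\|_1\le2$, we obtain
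\[
\E\Bigl[\max_\Delta\bar F-\bar F(\bar a)\Bigr]\le\frac{\sqrt{2(M+1)/n}+4\sqrt{2/k}}{u}.
\]
Choose $n$ and $k$, polynomial in $M$, $1/\delta$ and $1/\beta$, so that the right side is at most $\delta\beta$. Output $a=\bar a+2u\mathbf 1$. By Markov's inequality and \eqref{eq:sandwich}, we have $F(a)\ge\max_\Delta F-\delta$ with probability at least $1-\beta$.

\subsection{Audit}

Put $m_j=Sa_j\ge2uS$. Run $k$ batches, and let $C_j$ count the moves charged to $j$. As soon as some count exceeds $(1+2\delta)km_j$, stop and report that index. If none does, certify. The expected work is $O(kS)$.

For the analysis, let all $k$ batches run to completion, so that $\E C_j=kV_j$. After any move, an excursion makes at most $1/\kappa$ further moves in expectation. The number $\chi$ of moves charged to $j$ in one excursion therefore satisfies $\E\chi^2\le(1+2/\kappa)\E\chi$. Since $C_j$ is compound Poisson,
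\[
\Var(C_j)\le3kV_j/\kappa .
\]

If $V_j\le(1+\delta)m_j$, Chebyshev's inequality shows that $C_j$ exceeds its threshold with probability at most $6/(\kappa\delta^2km_j)$. If $V_j>(1+3\delta)m_j$, the threshold lies at least $\delta kV_j/2$ below the mean. In that case $C_j$ fails to exceed it with probability at most $12/(\kappa\delta^2km_j)$.

Since $\kappa m_j\ge2u\delta$, the choice $k\ge6M/(u\delta^3\beta)$ rules out all these events with probability at least $1-\beta$. When none occurs, any reported index is correct, and so is any certificate.

\subsection{Correctness of the outer loop}

There are at most $R_{\max}$ rounds, and each unit of work needs $O(M)$ arithmetic operations. This gives the stated cost. With probability at least $1-\epsilon$ no Monte Carlo step fails, and we assume this from now on.

\emph{Prices remain underestimates.} If $c_j$ is raised, then Lemma~\ref{lem:excursion} gives
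\[
(1+\delta)Sa_j<V_j\le Sa_jZ_j/c_j .
\]
So the new price is below $Z_j$. Hence $c_j\le Z_j$ at all times, for every $j$ with $Z_j>0$. At most $2MB/\log(1+\delta)$ rounds raise a price.

\emph{Stored pairs are efficient.} For a stored pair, $G\ge1-3\delta$. The expected work in one batch is
\[
w_0+\sum_jV_j\le(1+3\delta)(1+\delta)S\le(1+5\delta)S .
\]
The expected number of deliveries in one batch is
\[
d=zf_*[g]=G-\kappa\sum_jV_j\ge1-3\delta-\delta(1+5\delta)\ge1-5\delta .
\]
Since $g\le1$, it follows that
\begin{equation}\label{eq:stored}
zZ\ge1-5\delta,\qquad \hat\pi=\frac{zf_*g}{d}\le\frac{zZ}{1-5\delta}\,\pi_1 .
\end{equation}
By Wald's identity, the expected work per draw is at most $(1+5\delta)S/(1-5\delta)\le(1+\epsilon)S$.

Every stored $z$ is at least $e^{-B}/2$. So at most $1+(2B+\log(2S))/\log(1+\delta)$ rounds store a pair. The loop must therefore exit at an Evaluate step within $R_{\max}$ rounds.

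\emph{The loop does not exit too early.} Suppose that $zZ\ge\lambda$. We may take $w^*_j=0$ whenever $Z_j=0$. The vector $a_j^*=w_j^*c_j/S$ then satisfies $\sum_ja_j^*\le|\nu^{w^*}|/S\le1$. Moreover,
\[
G(w^*,z)\ge\capa(\nu^{w^*},\lambda)\ge1 .
\]
By monotonicity, $\max_\Delta F=1$. So $F(a)\ge1-\delta$, the estimate is at least $1-2\delta$, and the loop continues.

Initially $zZ\ge S\ge\lambda$, while at the exit $zZ<\lambda$. Hence some pair has been stored, and the last one has $zZ\le(1+\delta)\lambda$. With \eqref{eq:stored} and $\delta=\epsilon/20$, this proves \eqref{eq:guarantee}. \qed

\section{Proofs of Theorem \ref{thm:learn} and Corollary \ref{cor:mixing}}

By Definition~\ref{def:dictionary}, every design $\nu$ on $\cone$ is bounded above, component by component, by some $\nu^w$ of mass at most $(1+\epsilon)|\nu|$. The capacity of $\nu^w$ is then at least that of $\nu$. We also use that $\hat\pi\le C\pi_1$ implies $\|\hat\pi-\pi_1\|_{\mathrm{TV}}\le1-1/C$.

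\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $\nu$ be the design of the scheme. Lemma~\ref{lem:upper} and homogeneity give
\[
\capa\bigl(2\nu/\tau(\theta),\ \lambda\bigr)\ge1 .
\]
The design $2\nu/\tau(\theta)$ has mass at most $2T$, and $\lambda\le2/\tau(\theta)\le2T\le S$. So Lemma~\ref{lem:tune} applies, and gives the cost bound and parts~1 and~2. For part~3, note that $1/((1+\epsilon)\lambda)\ge\tau(\theta)/\theta-\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mixing}]
Let $\nu$ be the design of the PT scheme or SMC sampler. We claim that in both cases
\begin{equation}\label{eq:resistance}
\pi_1[f]^2\le R\,D_\nu(f)\qquad\text{for all bounded }f .
\end{equation}
Assume this for now, and let $\lambda=1/(1-\epsilon)$. Since $\pi_1[h^2]\ge\pi_1[h]^2$,
\[
\capa(R\nu/\epsilon,\ \lambda)\ge\min_{y\in\R}\Bigl\{\frac{(1-y)^2}{\epsilon}+\frac{y^2}{1-\epsilon}\Bigr\}=1 .
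\]
Lemma~\ref{lem:tune} then gives $\hat\pi\le\frac{1+\epsilon}{1-\epsilon}\pi_1$ and $\frac1{1+\epsilon}\le zZ\le\frac{1+\epsilon}{1-\epsilon}$. These imply the conclusions. It remains to prove \eqref{eq:resistance}.

\emph{Case 1.} Let $P$ be the kernel of the first $m$ scans. The operator $P-\Pi$ has norm at most $1/8$ on $L^\infty(\Pi)$ and at most $2$ on $L^1(\Pi)$. By interpolation, its norm on $L^2(\Pi)$ is at most $1/2$.

Let $H(\bX)=\sum_nf(X^n)$, and let $\bX_m$ be the state after $m$ scans from stationarity. The norm bound gives $\Var_\Pi(H)\le\E(H(\bX_m)-H(\bX_0))^2$. Communication does not change $H$. In one scan, the increments from the different chains are independent and centred. By \eqref{eq:forms}, their sum has second moment at most $2D_\nu(f)$. Hence, writing $v_n=\Var_{\pi_{t_n}}(f)$,
\[
\sum_nv_n=\Var_\Pi(H)\le2m^2D_\nu(f).
\]

The quantity $1-\E_\Pi[\alpha_n]$ is the total variation distance between $\pi_{t_n}\otimes\pi_{t_{n+1}}$ and $\pi_{t_{n+1}}\otimes\pi_{t_n}$. It is at least the distance between their first marginals, so $|\pi_{t_n}\wedge\pi_{t_{n+1}}|\ge\alpha$. Integrate the inequality
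\[
(\pi_{t_n}[f]-\pi_{t_{n+1}}[f])^2\le2(f-\pi_{t_n}[f])^2+2(f-\pi_{t_{n+1}}[f])^2
\]
against $\pi_{t_n}\wedge\pi_{t_{n+1}}$. This bounds its left side by $2(v_n+v_{n+1})/\alpha$. By Cauchy--Schwarz,
\[
(\pi_1[f]-\pi_0[f])^2\le\frac{4N}{\alpha}\sum_nv_n\le\frac{8Nm^2}{\alpha}D_\nu(f).
\]
Since $\pi_0[f]^2\le D_\nu(f)$, we obtain \eqref{eq:resistance}.

\emph{Case 2.} The recursion for $u_n$ gives the telescoping identity
\[
\pi_1[f]=\pi_0[u_0f]+\sum_{n=1}^{N-1}\langle u_n,(I-K_n)f\rangle_{\pi_{t_n}} .
\]
We have $\pi_0[u_0^2]=1+\Var_{\pi_0}(u_0)$ and $\langle u_n,(I-K_n)u_n\rangle_{\pi_{t_n}}\le2\Var_{\pi_{t_n}}(u_n)$. Cauchy--Schwarz and \eqref{eq:forms} now give $\pi_1[f]^2\le(1+2V)D_\nu(f)$.
\end{proof}

\section{Proof of Proposition \ref{prop:cover}}

In each case it suffices to cover the generators of the cone. Part~1 is immediate.

For part~2, write $\eta=\sum_vp_v\eta^v$, where $p_v$ are the multilinear interpolation weights on the vertices $\eta^v$ of a cube containing $\eta$. Then $\sum_vp_v\|\eta^v-\eta\|_2^2\le ks^2/4$. The log-partition function $\zeta(\eta)=\log\int e^{\eta^TW}\dee x$ has Hessian at most $\sigma^2I$ on the cube. Taylor's theorem gives
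\[
\sum_vp_v\zeta(\eta^v)-\zeta(\eta)\le k\sigma^2s^2/8\le\epsilon/2 .
\]
By the inequality of arithmetic and geometric means,
\[
\pi_\eta\le e^{\epsilon/2}\prod_v\pi_{\eta^v}^{p_v}\le(1+\epsilon)\sum_vp_v\pi_{\eta^v}.
\]

For part~3, write $W=(W_0,W_1)$. Partition $[-A,A]^2$ into $M_0=\lceil4LA/\epsilon\rceil^2$ squares $I_b$ of side at most $\epsilon/(2L)$. Let
\[
f_b=1_{\{W\in I_b\}}+\gamma,\qquad \gamma=\frac{\epsilon\,e^{-2LA}}{4M_0}.
\]
Given $\varphi$, put $w_b=\exp(\sup_{I_b}\varphi)$. The oscillation of $\varphi$ is at most $\epsilon/2$ on each $I_b$, and at most $2LA$ on $[-A,A]^2$. Therefore
\[
e^{\varphi(W)}\le\sum_bw_bf_b\le\bigl(e^{\epsilon/2}+\epsilon/4\bigr)e^{\varphi(W)}\le(1+\epsilon)\,e^{\varphi(W)} .
\]
Finally, $\int e^{W_0}\dee x=1$ implies $e^{-A}\le\int\dee x\le e^A$. So $\gamma e^{-A}\le|f_b|\le2e^A$ and $e^{-2A}\le Z\le e^{2A}$. This gives the stated bound on $B$. \qed

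\end{document}
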